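# Conditioning on Missingness to Cancel Bias: A Short Proof for Richardson-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients computed from imputed covariates carry a bias of order $\|p\|$, where $p$ is the vector of missingness probabilities. Genans and Scornet showed that, for independent masks, hiding further entries and taking $k$ Richardson steps lowers this bias to $O(\|p\|^{k+1})$, and removes it once $k$ reaches the number of covariates that can be missing. We give a short proof that uses no expansion of the bias. The idea is to *condition on the largest mask*. If it hides at most $k$ entries, Lagrange interpolation makes the corrected gradient conditionally unbiased, and a union bound controls the probability that it hides more. The argument treats all orders at once and gives an explicit non-asymptotic bound. It also covers the recommended implementation in which all scales share one imputation, to which the original expansion does not directly apply.

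## 1 Introduction

Training sets often contain incomplete records, and the usual remedy is to impute them before fitting a model. The consequences depend on how the entries were lost. In the terminology going back to Rubin [9], data are *Missing Completely at Random* (MCAR) if the mask is independent of them, and *Missing at Random* (MAR) if it depends on them only through observed values. Even under MCAR, imputation generally biases the gradients used by stochastic gradient descent (SGD).

**Framework.** We work in the setting of Genans and Scornet [5]. The target is the minimizer of the complete-data risk, the parametric loss is arbitrary, and each sample is imputed on its own. The mask is MCAR, or MAR with probabilities that scale linearly with $p$.

**Related work - SGD with missing data.** For linear regression, the bias of zero imputation can be corrected in closed form [6, 10]. For logistic regression, Ray Choudhury et al. [4] construct a stochastic approximation scheme that needs no model for the covariates. Richardson-SGD [5] handles general losses by applying Richardson extrapolation [8] to the missingness scale.

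The main result of [5] is the cancellation of the bias at first order (Proposition 2 there) and at every order (Corollary 2 there). Its proof, the only one we know, starts from an inclusion–exclusion decomposition of the imputed gradient. It averages this decomposition over the mask, factorizes the co-missingness probabilities, sorts the terms by degree, and cancels them through a Vandermonde system.

**Related work - adding noise to remove bias.** Extrapolating from artificially degraded data is the principle of the SIMEX method of Cook and Stefanski [3]. Two ingredients of our proof have closer precedents. Moran et al. [7, Section 3.4] condition on a doubly masked image and compute the probability that a hidden pixel was already hidden. We use the same computation, jointly over coordinates. In quantum error mitigation, Cai [2, Section V.B] observes that a reweighted Richardson rule with $k+1$ nodes removes all nonempty patterns of at most $k$ faults in a Poisson model. Our conditional identity is an analogue for nested Bernoulli masks and the ordinary weights.

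**Contributions.** The algorithm and its rates are due to [5]. Our contribution concerns their proof.

*A direct proof of bias cancellation.* Theorem 1 contains the first-order, higher-order and exact cancellation results. Its proof (Appendix A) consists of one conditional probability, Lagrange's formula and a union bound. It relies on no other result of this paper or of [5].

*Shared imputation.* The algorithm of [5] imputes once, at the largest scale, whereas its analysis uses the mean of a gradient imputed at its own scale. These means can differ (Appendix E). Our proof covers both versions with the same words.

*The surrounding guarantees.* For completeness, we also recover the bias decomposition (Section 3), the plug-in bound for independent masks, and the one-pass SGD rates (Section 5).

## 2 Setting

**Supervised learning and SGD.** Let $X\in\mathbb R^d$ be the covariates, $Y$ the response and $w\in\mathbb R^q$ the parameter. Write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ for the Euclidean norm. A loss $\ell$ has risk $L(w)=\mathbb E[\ell(w;X,Y)]$ and gradient $g=\nabla_w\ell$. As in [5], we assume $\nabla L(w)=\mathbb E[g(w;X,Y)]$.

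**Missing covariates and imputation.** Let $M\in\{0,1\}^d$ be the mask, $S=\{j:M_j=1\}$ the missing set, and $p_j=\mathbb P(M_j=1)$. An imputation rule fills in the hidden entries of a sample from its visible entries and auxiliary randomness $\xi$, where $\xi\perp M\mid(X,Y)$. Set $Z=(X,Y,\xi)$.

For $B\subseteq[d]$, let $\tilde X^B$ be the result of hiding and imputing the coordinates in $B$, and put
$$G_B=g(w;\tilde X^B,Y).$$
Each $G_B$ is a function of $Z$, and $G_\varnothing=g(w;X,Y)$. As in [5], these gradients are assumed integrable.

**Missingness mechanisms.** Let $V$ collect the covariates that are always observed. We consider the two mechanisms of [5].

- **Heterogeneous MCAR (hMCAR).** The mask is independent of $(X,Y)$. We set $a_j\equiv1$.
- **Scalable MAR (sMAR).** The mask is independent of $(X,Y)$ given $V$, and $\mathbb P(M_j=1\mid V)=p_ja_j(V)$ for known functions $a_j\ge0$ with $\mathbb E[a_j(V)]=1$. For always-observed coordinates, $p_j=0$ and $a_j\equiv1$.

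Since $\xi\perp M\mid(X,Y)$, both mechanisms give
$$\mathbb P(j\in S\mid Z)=\lambda_j:=p_ja_j(V).\tag{1}$$
The mechanism is called *independent* if the $M_j$ are independent given $V$, and hence given $Z$.

When $p\to0$, the law of $Z$, the imputation rule and the functions $a_j$ stay fixed. Each $a_j(V)$ is bounded, because it is at most $1/p_j$ for any admissible $p_j>0$. We write $\bar a$ for a common bound, with $\bar a=1$ under hMCAR.

## 3 Structure of the imputation bias

We first describe the quantity to be corrected, $\mathcal B(w,p)=\mathbb E[G_S]-\nabla L(w)$. The next statement recovers Proposition 1 and Corollary 1 of [5]. Let $D_0=\max_B\|G_B-G_\varnothing\|$.

**Proposition 1 (Leading term of the bias).** *Under hMCAR or sMAR, $\mathcal B(w,p)=\mathcal A(w)p+\mathcal R(w,p)$, where*
$$\mathcal A_{\cdot j}(w)=\mathbb E\big[a_j(V)(G_{\{j\}}-G_\varnothing)\big],\qquad \|\mathcal R(w,p)\|\le3\sum_{i<j}\mathbb E[M_iM_jD_0].$$
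*If the mechanism is independent, then $\|\mathcal R(w,p)\|\le\frac32\bar a^2\,\mathbb E[D_0]\,\|p\|_1^2$ and $\mathcal B(w,\cdot)$ is a multilinear polynomial.*

The linear term is what motivates extrapolation in $p$ (proof in Appendix B). The analysis below does not use this proposition.

## 4 Richardson-SGD

We recall the construction of [5]. Fix $k\ge0$ and scales $1=C_0<\dots<C_k$ such that $C_k\lambda_j\le1$ almost surely for all $j$.

**Further-thinned masks.** Start from $S_0=S$. For $m=1,\dots,k$, enlarge $S_{m-1}$ to $S_m$ using fresh independent coins. Each $j\notin S_{m-1}$ stays visible with probability
$$\frac{1-C_m\lambda_j}{1-C_{m-1}\lambda_j},\tag{2}$$
and is hidden otherwise. Thus $S_0\subseteq\dots\subseteq S_k$.

**Gradients at each scale.** The gradient at scale $C_m$ is $\hat g_m=G_{S_m,S_k}$. For $A\subseteq B$, the variable $G_{A,B}$ is defined in either of two ways.

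- *Shared imputation.* Take $\tilde X^B$, put back the true values of the coordinates in $B\setminus A$, and evaluate $g(w;\cdot,Y)$. This is the version prescribed by the algorithm of [5].
- *Separate imputation.* Set $G_{A,B}=G_A$. This is the version described by the expansion in [5].

In both cases $G_{A,B}$ is a function of $Z$, and a sample with nothing left hidden yields the complete-data gradient:
$$G_{\varnothing,B}=G_\varnothing\quad\text{for every }B.\tag{3}$$
We assume that the gradients $G_{A,B}$ of the chosen version are integrable. For separate imputation, this is the assumption of Section 2. The finite maximum
$$D=\max_{A\subseteq B}\|G_{A,B}-G_\varnothing\|$$
is then integrable, and its law does not depend on $p$.

**Richardson-corrected gradient.** The estimator of order $k$ is
$$\hat g^{[k]}(w)=\sum_{m=0}^k\alpha_m\hat g_m,\qquad \alpha_m=\prod_{r\ne m}\frac{C_r}{C_r-C_m}.$$
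Lagrange's interpolation formula, evaluated at $0$, reads
$$\sum_{m=0}^k\alpha_mP(C_m)=P(0)\quad\text{for every polynomial }P\text{ of degree at most }k.\tag{4}$$
It holds coordinatewise for vector-valued $P$. Applied to monomials, it shows that the $\alpha_m$ are the Vandermonde weights of [5] and sum to $1$.

The case $k=0$ is the plain imputed gradient. The case $k=1$, $C_1=C$ is $(C\hat g_0-\hat g_1)/(C-1)$. One-pass Richardson-SGD iterates $w_{i+1}=w_i-\eta_i\hat g^{[k]}(w_i)$, with a fresh sample at each step.

## 5 Theory of Richardson-SGD

We state the cancellation theorem first, and then its consequences for estimated mechanisms and for the SGD iterates.

### 5.1 Bias cancellation at every order

**Theorem 1 (Bias cancellation).** *Assume independent hMCAR or independent sMAR, with shared or separate imputation. Then*
$$\mathbb E\big[\hat g^{[k]}(w)\,\big|\,Z,S_k\big]=g(w;X,Y)\quad\text{almost surely on }\{|S_k|\le k\},\tag{5}$$
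*and*
$$\big\|\mathbb E[\hat g^{[k]}(w)]-\nabla L(w)\big\|\le\|\alpha\|_1\,\mathbb E[D]\,\frac{(\bar a\,C_k\|p\|_1)^{k+1}}{(k+1)!}.\tag{6}$$
*Moreover, the bias is zero if $k\ge d_{\mathrm{miss}}:=|\{j:p_j>0\}|$.*

Since $\|p\|_1\le\sqrt d\,\|p\|$, the bias is $O(\|p\|^2)$ after one step and $O(\|p\|^{k+1})$ after $k$ steps. Theorem 1 therefore contains Proposition 2 and Corollary 2 of [5] (proof in Appendix A).

The case $k=1$ shows why the method works. If $S_1$ is empty, both gradients are exact. If $S_1=\{j\}$, then $\hat g_1$ makes some error $e$. With conditional probability $1/C$, entry $j$ was missing from the start and $\hat g_0$ makes the same error. Otherwise $\hat g_0$ is exact. The mean error of $C\hat g_0-\hat g_1$ is thus $C\cdot e/C-e=0$. Only samples with at least two hidden entries can contribute to the bias.

### 5.2 Estimated missingness parameters

In practice, (2) is evaluated with estimates $\hat\lambda_j=\hat p_j\hat a_j(V)$. We treat $\hat p$ and $\hat a$ as fixed, for instance fitted on an auxiliary sample.

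**Corollary 1 (Plug-in thinning).** *In the setting of Theorem 1, take $k=1$ and $C_1=C$. Suppose that $0\le\hat\lambda_j\le1/C$, $\|\hat p-p\|_\infty\le\delta_p$ and $\max_j\|\hat a_j-a_j\|_\infty\le\delta_a$. Then the plug-in estimator has bias*
$$O\big(\|p\|^2+\delta_p+\|p\|_\infty\delta_a+\delta_p\delta_a\big).$$

This is the bound of [5, Proposition 3]. Independence is not listed among the hypotheses there, but it cannot be dropped. Appendix C gives the proof and a counterexample for dependent masks.

### 5.3 One-pass SGD convergence

A standard argument for biased SGD (see, e.g., [1]) turns (6) into a rate for the iterates.

**Corollary 2 (One-pass rates).** *In the setting of Theorem 1, let $L$ be $\mu$-strongly convex and $\beta$-smooth, with minimizer $w^\star$. Suppose that the per-sample gradients are bounded in $L^2$: for a constant $\sigma$, we have $\mathbb E[\max_{A\subseteq B}\|G_{A,B}\|^2]\le\sigma^2$ at every $w$ in a set containing the iterates. Take $\eta_i=c/(i+\gamma)$ with $c>1/\mu$ and $\gamma\ge c\mu$. Then*
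$$\mathbb E\|w_n-w^\star\|^2=O(\|p\|^{2(k+1)})+O(1/n),$$
*and $\mathbb E[L(w_n)-L(w^\star)]$ satisfies a bound of the same order.*

The error floor is $O(\|p\|^2)$ for plain imputation and $O(\|p\|^4)$ after one Richardson step. Since $\beta\ge\mu$, the condition $\gamma\ge6c\beta^2/\mu$ of [5, Corollary 3] implies ours (proof in Appendix D).

## 6 Conclusion

Richardson-SGD of order $k$ is conditionally unbiased whenever its largest mask hides at most $k$ entries. Its bias is therefore controlled by the probability of hiding more. The loss and the imputation rule enter only through integrability and the identity (3), which is why shared imputation needs no extra work.

For dependent masks, the proof suggests what to look for: a thinning after which each smaller mask is a Bernoulli subsample of the largest, and the largest rarely hides many entries. We leave open which dependent mechanisms admit one.

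## Appendix A. Proof of Theorem 1 (bias cancellation)

Write $T=S_k$.

**Step 1: Conditioning on the largest mask.** Given $Z$, the coordinates are masked and thinned independently of one another. The probabilities (2) telescope, so $\mathbb P(j\in S_m\mid Z)=C_m\lambda_j$. Fixing $T$ imposes a separate condition on each coordinate, and so preserves their independence. Hence, given $(Z,T)$, the set $S_m\subseteq T$ contains each $j\in T$ independently with probability
$$\frac{C_m\lambda_j}{C_k\lambda_j}=\frac{C_m}{C_k}.$$
(Almost surely, $\lambda_j>0$ for all $j\in T$.)

**Step 2: Interpolation.** By Step 1, $\mathbb E[\hat g_m\mid Z,T]=P(C_m)$, where
$$P(t)=\sum_{A\subseteq T}\Big(\frac t{C_k}\Big)^{|A|}\Big(1-\frac t{C_k}\Big)^{|T|-|A|}G_{A,T}.$$
This polynomial has degree at most $|T|$, and $P(0)=G_\varnothing$ by (3). When $|T|\le k$, formula (4) gives (5). If $k\ge d_{\mathrm{miss}}$, then $|T|\le k$ almost surely, so the bias is zero.

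**Step 3: Union bound.** The weights sum to $1$, so $\|\hat g^{[k]}-G_\varnothing\|\le\|\alpha\|_1D$. Using (5) and the fact that $D$ is a function of $Z$,
$$\big\|\mathbb E[\hat g^{[k]}]-\nabla L\big\|=\Big\|\mathbb E\big[(\hat g^{[k]}-G_\varnothing)\mathbf 1_{\{|T|>k\}}\big]\Big\|\le\|\alpha\|_1\,\mathbb E\big[D\,\mathbb P(|T|>k\mid Z)\big].$$
Finally,
$$\mathbb P(|T|>k\mid Z)\le\sum_{|J|=k+1}\ \prod_{j\in J}C_k\lambda_j\le\frac{(C_k\sum_j\lambda_j)^{k+1}}{(k+1)!}\le\frac{(\bar a\,C_k\|p\|_1)^{k+1}}{(k+1)!},$$
which proves (6). ∎

## Appendix B. Proof of Proposition 1 (leading term)

Define $R$ by
$$G_S-G_\varnothing=\sum_jM_j(G_{\{j\}}-G_\varnothing)+R.$$
By (1), the sum has expectation $\mathcal A(w)p$, so $\mathcal R=\mathbb E[R]$. If $|S|\le1$, then $R=0$. Otherwise $\|R\|\le(|S|+1)D_0\le3\binom{|S|}2D_0$. Since $\binom{|S|}2=\sum_{i<j}M_iM_j$, the first bound follows.

Under independence, $\mathbb E[M_iM_j\mid Z]\le\bar a^2p_ip_j$ for $i\ne j$, which gives the second bound. Moreover,
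$$\mathbb E[G_S]=\sum_{A\subseteq[d]}\mathbb E\Big[G_A\prod_{j\in A}\lambda_j\prod_{j\notin A}(1-\lambda_j)\Big]$$
is multilinear in $p$. The coefficient of $\prod_{j\in B}p_j$ is
$$\mathbb E\Big[\prod_{j\in B}a_j(V)\sum_{A\subseteq B}(-1)^{|B\setminus A|}G_A\Big],$$
in agreement with the exact expansion of [5]. ∎

## Appendix C. Proof of Corollary 1 (plug-in thinning)

Run the exact and the plug-in thinning on the same sample, using a common uniform variable for each coordinate. Given $Z$, the two resulting masks disagree at $j$ with probability
$$(1-\lambda_j)\left|\frac{1-C\hat\lambda_j}{1-\hat\lambda_j}-\frac{1-C\lambda_j}{1-\lambda_j}\right|=\frac{(C-1)|\hat\lambda_j-\lambda_j|}{1-\hat\lambda_j}\le C\varepsilon,$$
where $\varepsilon=\bar a\delta_p+(\|p\|_\infty+\delta_p)\delta_a$ bounds $|\hat\lambda_j-\lambda_j|$.

The two estimators coincide when the masks agree, and they always differ by at most $2\|\alpha\|_1D$. Their means therefore differ by at most $2\|\alpha\|_1\mathbb E[D]\,dC\varepsilon$. Adding (6) concludes. ∎

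**Independence cannot be dropped.** Take $X=(1,1)$, zero imputation, $\ell(w;x,y)=w(1-x_1)(1-x_2)$, and an hMCAR mask with $M_1=M_2\sim\mathrm{Bernoulli}(t)$. Then $\nabla L=0$ and $\hat g_m=\mathbf 1\{S_m=\{1,2\}\}$. With exact probabilities in (2),
$$\mathbb E[\hat g_0]=t,\qquad \mathbb E[\hat g_1]=t+\frac{(C-1)^2t^2}{1-t}.$$
The corrected gradient has bias $t-(C-1)t^2/(1-t)$, which is of first order.

## Appendix D. Proof of Corollary 2 (one-pass rates)

Since $\mathbb E[D]\le2\sigma$, Theorem 1 bounds the conditional bias at every iterate by a constant $b=O(\|p\|^{k+1})$. The conditional second moment of $\hat g^{[k]}$ is at most $s^2:=\|\alpha\|_1^2\sigma^2$.

Let $u_i=\mathbb E\|w_i-w^\star\|^2$. Expand the square in one update, then use strong convexity and $2bx\le\mu x^2+b^2/\mu$:
$$u_{i+1}\le(1-2\mu\eta_i)u_i+2\eta_ib\,\mathbb E\|w_i-w^\star\|+\eta_i^2s^2\le(1-\mu\eta_i)u_i+\frac{\eta_ib^2}\mu+\eta_i^2s^2.$$
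Thus $v_i=u_i-b^2/\mu^2$ satisfies $v_{i+1}\le(1-\mu\eta_i)v_i+\eta_i^2s^2$, with $1-\mu\eta_i\ge0$.

Set $K=\max\{\gamma u_0,\ c^2s^2/(\mu c-1)\}$, so that $v_0\le K/\gamma$. If $v_i\le K/t$ with $t=i+\gamma$, then
$$v_{i+1}\le\frac Kt-\frac{\mu cK-c^2s^2}{t^2}\le\frac Kt-\frac K{t^2}\le\frac K{t+1}.$$
By induction, $u_n\le b^2/\mu^2+K/(n+\gamma)$. Smoothness gives $\mathbb E[L(w_n)-L(w^\star)]\le\beta u_n/2$. ∎

## Appendix E. Why sharing the imputation changes the expansion

The cancellation proofs in [5] use the identity $\mathbb E[\hat g_m]-\nabla L(w)=\mathcal B(w,C_mp)$. It holds for separate imputation, but can fail for shared imputation.

Take $X=(1,1)$, independent hMCAR and $\ell(w;x,y)=w(1-x_1)$, so that $\nabla L=0$. Impute a hidden coordinate by the other one if that is visible, and by $0$ otherwise. The plain imputed gradient is $\mathbf 1\{S_0=\{1,2\}\}$, so $\mathcal B(w,p)=p_1p_2$. Under shared imputation, however,
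$$\hat g_0=\mathbf 1\{1\in S_0,\ 2\in S_k\},\qquad\mathbb E[\hat g_0]=C_k\,p_1p_2.$$

The discrepancy is quadratic in $p$, so it cannot be absorbed in an $O(\|p\|^{k+1})$ remainder when $k\ge2$. Knowing that $\mathcal B(w,\cdot)$ is a polynomial, however quickly that is proved, therefore does not by itself settle the shared version. Appendix A avoids the issue because conditioning on $(Z,S_k)$ fixes the shared imputed values.
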